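# A Hold-Out Proof of the Generalisation Bound for Soft Semi-Supervised Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In soft semi-supervised learning (SSL), the labels to be predicted on the vertices of a graph or hypergraph are histograms. Yadati et al. (2021) bound the generalisation error of a one-layer graph neural network (GNN) trained for this task with the Wasserstein loss. Their proof uses algorithmic stability, and replaces the gradient of the loss with a Lipschitz surrogate. In this paper, we prove their theorem without stability. A run of $T$ stochastic steps reads at most $T$ of the $m$ training examples, so the others form a hold-out set. For a loss with values in $[0,B]$, Hoeffding's lemma and Jensen's inequality then bound the expected generalisation gap by $BT/m+B\sqrt{\log(1/\delta)/(2m)}$, with probability at least $1-\delta$. The proof applies to the surrogate and to the true subgradient alike.

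## 1 Introduction

Graph convolutional networks (GCNs) (Kipf & Welling, 2017) are a standard tool for labelling the vertices of a graph from a few examples. Some labels, such as the ratings of a product, are histograms, and the Wasserstein distance is a natural loss for them (Solomon et al., 2014). Yadati et al. (2021) train GNNs with this loss. Their main theorem bounds the generalisation gap after $T$ iterations of stochastic gradient descent (SGD) in terms of $(\lambda_G^{\max})^{2T}$, where $\lambda_G^{\max}$ is the largest absolute eigenvalue of the graph filter.

Their proof compares two runs on training sets that differ in one example. It differentiates the Wasserstein loss, discards a discontinuous term, and shows that the remainder is bounded and Lipschitz. It then solves a recursion for the distance between the runs and applies a theorem that converts uniform stability into generalisation.

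We show that all of these steps can be omitted. Our contributions are as follows.

- We prove the theorem by examining a single run and then averaging. The only tools are Hoeffding's lemma, which we prove, and the inequalities of Jensen and Markov (Section 4).
- We obtain a stronger statement. The factor $(\lambda_G^{\max})^{2T}$ disappears, smoothness is not needed, and the gradient need not be modified (Theorem 1).
- We compare the result with the explicit constants of the stability analysis, and note that it extends to deep and hypergraph networks (Section 5).

## 2 Related Work

**Stability of graph networks:** Bousquet & Elisseeff (2002) derived generalisation from uniform stability, and Hardt et al. (2016) proved stability bounds for SGD. Verma & Zhang (2019) treated one-layer GCNs in this way, and Yadati et al. (2021) adapted their proof to histogram labels. Gao et al. (2019) used stability to analyse Wasserstein label propagation.

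**Examples that SGD never reads:** Hardt et al. (2016, Lemma 3.11) exploit the fact that a short run usually misses a given example. Lei (2023, Theorem 4.14 and Corollary 4.15) turns this into uniform stability of order $BT/m$, without smoothness. Combining that estimate with the stability theorem of Verma & Zhang (2019, Theorem 2) is the shortest route to the target bound that we know from earlier work on SGD. It still needs a replace-one-example argument for the mean, a bounded-differences estimate, and McDiarmid's inequality. It also leaves a factor $T$ in the $m^{-1/2}$ term. We start from the same observation, but need none of these three steps and do not incur that factor.

**Hold-out and compression bounds:** Testing a predictor on the examples not used to build it is the principle behind sample compression (Littlestone & Warmuth, 1986) and its PAC-Bayesian version (Laviolette & Marchand, 2007). The use of Jensen's inequality to average dependent sums goes back to Hoeffding (1963, Section 5). It was applied to cross-validation by Blum et al. (1999). Cornec (2010) gives a Hoeffding bound for hold-out estimates averaged over random subsamples, and Section 4.2 is a version of that bound. These techniques are not ours. What we add is that they suffice for the GNN theorem.

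## 3 Setting

In this section, we describe the model and its training, and then state the bound to be proved. Norms are Euclidean for vectors and Frobenius for matrices unless marked otherwise. All maps are measurable.

### 3.1 One-layer GNN

Let $G$ be a graph on $n$ vertices, with Laplacian $L_G$ and features $X\in\mathbb R^{n\times d}$. Let $K=g(L_G)$ be a symmetric graph filter with largest absolute eigenvalue $\lambda=\lambda_G^{\max}$. Write $E_x$ for the row of $KX$ at vertex $x$. The network has parameters $\Theta\in\mathbb R^{d\times F}$ and output

$$f(x,\Theta)=\sigma(E_x\Theta).$$

Its loss on an example $z=(x,y)$ is $\ell(\Theta,z)\in[0,B]$, where $B>0$. This is also the meaning of $B$ in the original theorem.

In soft SSL, $\sigma$ is the softmax, $y$ is a histogram on $F\ge2$ bins, and $\ell(\Theta,z)=W_1(f(x,\Theta),y)$. If the set of bins has diameter $D$, no transport plan costs more than $D$, so we can take $B=D$.

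The training set $S=(z_1,\dots,z_m)$ is drawn i.i.d. from a distribution $\mathcal D$. The risk and the empirical risk are

$$R(\Theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\Theta,z),\qquad R_{\rm emp}(\Theta)=\frac1m\sum_{j=1}^m\ell(\Theta,z_j).$$

### 3.2 Training

Starting from a fixed $\Theta_0$, SGD draws indices $i_1,\dots,i_T\in\{1,\dots,m\}$ independently of $S$ and sets

$$\Theta_t=\Theta_{t-1}-\eta\,v(\Theta_{t-1},z_{i_t}),\qquad t=1,\dots,T. \tag{1}$$

The direction $v$ may be a gradient or subgradient of $\ell$. It may also be the surrogate analysed by Yadati et al. (2021, Equation 18),

$$\tilde v(\Theta,z)=-\ell(\Theta,z)\,E_x^{\top}\sigma(E_x\Theta).$$

We write $\mathbb E_{\rm SGD}$ for expectation over the indices. For $\delta\in(0,1)$, put

$$\Delta=R(\Theta_T)-R_{\rm emp}(\Theta_T),\qquad \varepsilon=\sqrt{\frac{\log(1/\delta)}{2m}}.$$

### 3.3 The target bound

Theorem 1 of Yadati et al. (2021) assumes a Lipschitz and smooth loss and activation. It states that, with probability at least $1-\delta$ over $S$,

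$$\mathbb E_{\rm SGD}\,\Delta\le\frac1m\,O(\lambda^{2T})+\big(O(\lambda^{2T})+B\big)\,\varepsilon. \tag{2}$$

There, $O(\lambda^{2T})$ abbreviates a polynomial in $\lambda$ with terms of degrees $2,4,\dots,2T$ (see Appendix A.2). Its coefficients depend on $T$, $\eta$, the loss and the activation, but not on $m$, $\delta$, $\mathcal D$ or the graph.

The notation is therefore accurate for $\lambda$ bounded away from zero. As $\lambda\to0$, the polynomial has order $\lambda^2$, and Appendix A.1 shows that this order cannot be improved for SGD. We cover both ranges.

## 4 Theoretical Analysis: Generalisation Error Bound

We first bound the gap of a single run and then average over the runs. These two steps prove (2). A short variant then handles $\lambda\to0$, and we end with the statement of the theorem. We use one classical fact.

**Lemma 1** (Hoeffding, 1963). *If $\xi$ has mean zero and takes values in an interval of length $B$, then $\mathbb E\,e^{s\xi}\le e^{s^2B^2/8}$ for all real $s$.*

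*Proof.* The function $\varphi(s)=\log\mathbb E\,e^{s\xi}$ has $\varphi(0)=\varphi'(0)=0$. Its second derivative is the variance of $\xi$ under the law reweighted by $e^{s\xi}$. This is at most $B^2/4$, since $\xi$ lies within $B/2$ of the midpoint of the interval. Integrate twice. ∎

### 4.1 Single run bound

Fix the indices and let $J=\{i_1,\dots,i_T\}$. Define

$$\xi_j=R(\Theta_T)-\ell(\Theta_T,z_j),\qquad U=\sum_{j\notin J}\xi_j .$$

Since $|J|\le T$ and $\xi_j\le B$,

$$m\Delta=\sum_{j=1}^m\xi_j\le BT+U. \tag{3}$$

Now condition on $(z_j)_{j\in J}$. By (1) this fixes $\Theta_T$, while the other examples remain i.i.d. with law $\mathcal D$. The terms of $U$ are thus conditionally independent, with mean zero and values in an interval of length $B$. There are at most $m$ of them. Applying Lemma 1 to each and removing the conditioning gives

$$\mathbb E_S\,e^{sU}\le e^{ms^2B^2/8}. \tag{4}$$

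### 4.2 SGD bound

The indices are independent of $S$, so $\mathbb E_S$ and $\mathbb E_{\rm SGD}$ commute. By Jensen's inequality and (4),

$$\mathbb E_S\,e^{s\,\mathbb E_{\rm SGD}U}\le\mathbb E_{\rm SGD}\,\mathbb E_S\,e^{sU}\le e^{ms^2B^2/8}.$$

Markov's inequality with $s=4\varepsilon/B$ now yields

$$\Pr_S\big(\mathbb E_{\rm SGD}U>mB\varepsilon\big)\le e^{-smB\varepsilon+ms^2B^2/8}=e^{-2m\varepsilon^2}=\delta .$$

Averaging (3) over the indices, we conclude that with probability at least $1-\delta$,

$$\mathbb E_{\rm SGD}\,\Delta\le\frac{BT}{m}+B\varepsilon. \tag{5}$$

### 4.3 Small filter bound

This step is needed only for $\lambda\to0$, and it is the only one that uses Lipschitz continuity. Let the loss be $L$-Lipschitz as a function of the pre-activation $E_x\Theta$. Then $\|v(\Theta,z)\|\le M\|E_x\|$, with $M=L$ for a gradient or subgradient and $M=D$ for the surrogate.

Put $g_\lambda=\max_x\|E_x\|$. The original analysis uses $g_\lambda\le\lambda$, which presupposes normalised features. We take $\sum_{\chi:K_{x\chi}\ne0}\|X_\chi\|^2\le1$ for every $x$; another scaling only changes the constant. Each row of $K$ has norm at most $\lambda$, so $g_\lambda\le\lambda$ by Cauchy–Schwarz.

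Summing the steps in (1) gives $\|\Theta_T-\Theta_0\|\le\eta TMg_\lambda$. Hence, for every $z$,

$$|\ell(\Theta_T,z)-\ell(\Theta_0,z)|\le\rho:=\eta TLM\lambda^2 .$$

Replacing $\Theta_T$ by $\Theta_0$ in $\xi_j$ therefore changes it by at most $2\rho$. Doing so for each $j\in J$ gives

$$m\Delta\le2\rho T+U',\qquad U'=U+\sum_{j\in J}\big(R(\Theta_0)-\ell(\Theta_0,z_j)\big).$$

Apply Lemma 1 conditionally to the $m-|J|$ terms of $U$, as before. Then apply it to the $|J|$ new terms, which are independent, centred, and determined by $(z_j)_{j\in J}$. This proves (4) for $U'$. Section 4.2 now gives (5) with $2\rho T$ in place of $BT$.

### 4.4 Putting the pieces together

We have proved the following.

**Theorem 1.** *Let a one-layer GNN with loss in $[0,B]$ be trained by (1) for $T$ iterations on $m$ i.i.d. examples. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathbb E_{\rm SGD}\big[R(\Theta_T)-R_{\rm emp}(\Theta_T)\big]\le\frac{c}{m}+B\sqrt{\frac{\log(1/\delta)}{2m}},\qquad c=BT.$$

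*Under the assumptions of Section 4.3, one may take $c=\min\{BT,\;2\eta LMT^2\lambda^2\}$.*

Theorem 1 implies (2), with the second $O(\lambda^{2T})$ equal to zero.

- For $\lambda\ge1$ we have $c\le BT\lambda^{2T}$. More generally, $c\le(BT\lambda_0^{-2T})\lambda^{2T}$ whenever $\lambda\ge\lambda_0>0$.
- For $\lambda\ge\lambda_0>1$, the implied constant is even independent of $T$, because Bernoulli's inequality gives $T\le\lambda^{2T}/(\lambda_0^2-1)$.
- As $\lambda\to0$ we have $c=O(\lambda^2)$, the order of the original polynomial.

Yadati et al. also describe $\lambda_G^{\max}$ as the largest eigenvalue of $L_G$ itself. The combinatorial and normalised Laplacians of a simple graph with an edge have a diagonal entry of at least $1$. On that reading $\lambda\ge1$, and the first case applies.

## 5 Discussion

**Other models:** Sections 4.1 and 4.2 use only that the loss is bounded and that the output is determined by the sampled examples. Thus (5) holds for networks of any depth on a fixed graph or hypergraph with fixed features, including the directed hypergraph network of Yadati et al. (2021). It holds for every $W_p$ and every metric on the bins, and for updates computed by the Sinkhorn algorithm. With mini-batches of size $b$, replace $T$ by $bT$.

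**Explicit constants:** For a fixed learning rate, the constant hidden in (2) by the stability proof grows exponentially in $T$, whereas ours is at most $BT$. Ours is not smaller for every choice of parameters. If $T$ is large and $\eta T$ is small, the explicit stability estimate can be better, and (5) is uninformative once $T\ge m$.

This regime is not visible in the statement (2), but Appendix A.2 treats it too, again without stability. The bound there is at least as good as the explicit stability estimate for all $\eta$, $T$ and $m$, provided $\delta\le1/e$. We do not claim this numerical comparison for larger $\delta$, and we do not reprove the intermediate statement that the surrogate algorithm is uniformly stable.

## 6 Conclusion

We have derived the generalisation bound for soft SSL with one-layer GNNs from a hold-out argument. The examples that SGD reads contribute at most $BT/m$ to the gap, and the unread ones contribute a Hoeffding term. The gradient of the Wasserstein loss is never computed, so its discontinuity is no obstacle.

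## A Appendix

The proof of Theorem 1 does not use this appendix, which contains:

1. An example on the order of the bound for small filters
2. A comparison with the explicit stability estimate

### A.1 The order $\lambda^2$ for small filters

Take $m=d=1$, $K=\lambda I$, all features equal to $1$, and two bins at distance $1$. Let the label be $e_1=(1,0)$ or $e_2=(0,1)$ with equal probability. The loss on label $e_k$ is $1-\sigma_k(\lambda\Theta)$. This is smooth in $\Theta$, and $R\equiv1/2$.

Run SGD with the true gradient from $\Theta_0=0$. Let $a_t$ be the pre-activation of the training label's bin minus that of the other bin, and let $p_t=1/(1+e^{-a_t})$. Then

$$a_0=0,\qquad a_{t+1}=a_t+2\eta\lambda^2p_t(1-p_t).$$

So $a_T\ge a_1=\eta\lambda^2/2$. For either training label,

$$\Delta=p_T-\tfrac12\ge\tfrac12\tanh(\eta\lambda^2/4).$$

Letting $\delta\to1$ shows that the coefficient of $1/m$ in (2) must be at least this quantity, which has order $\lambda^2$. For $T\ge2$ it cannot be $O(\lambda^{2T})$ as $\lambda\to0$.

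### A.2 Comparison with the explicit stability estimate

Consider the softmax with the $W_1$ loss, and let $L_\sigma$ be a Lipschitz constant of the softmax in the $\ell_1$ norm. Equations 7 and 9 of Yadati et al. (2021) give the bound

$$\frac{\kappa}{m}+(2\kappa+B)\varepsilon,\qquad \kappa=\eta FL_\sigma D^2g_\lambda^2\sum_{t=0}^{T-1}\Big(1+\tfrac32\eta DL_\sigma g_\lambda^2\Big)^{t}. \tag{6}$$

Replacing $g_\lambda$ by $\lambda$ in $\kappa$ gives the polynomial of Section 3.3. We quote (6) only for comparison.

When $\eta T$ is small, the iterates stay in a small ball, and one can bound the gap over the whole ball. This is a known approach to non-smooth losses; see Lin et al. (2016). We use two published results, in which $\tau_j$ and $\tau_{jk}$ are independent uniform signs.

**Rademacher bound** (Mohri et al., 2018, Theorem 3.3, rescaled). For a class $\mathcal H$ of functions with values in $[0,B]$, with probability at least $1-\delta$,

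$$\sup_{h\in\mathcal H}\Big(\mathbb E\,h-\frac1m\sum_jh(z_j)\Big)\le\frac2m\,\mathbb E_{S,\tau}\sup_{h\in\mathcal H}\sum_j\tau_jh(z_j)+B\varepsilon .$$

**Vector contraction** (Maurer, 2016, Corollary 4). For a class $\mathcal U$ of $\mathbb R^F$-valued functions, points $x_j$, and $L$-Lipschitz maps $h_j:\mathbb R^F\to\mathbb R$,

$$\mathbb E_\tau\sup_{u\in\mathcal U}\sum_j\tau_jh_j(u(x_j))\le\sqrt2\,L\;\mathbb E_\tau\sup_{u\in\mathcal U}\sum_{j,k}\tau_{jk}u_k(x_j).$$

**Proposition 1.** *For the softmax and the $W_1$ loss, train with a subgradient or with the surrogate. With probability at least $1-\delta$, every index sequence satisfies*

$$\Delta\le\eta TD^2g_\lambda^2\sqrt{F/m}+B\varepsilon .$$

*If $\delta\le1/e$, the right side is at most the bound in (6).*

*Proof.* We first show that $L=D/\sqrt8$ is admissible. Let $C$ be the metric on the bins. By Kantorovich–Rubinstein duality, $W_1(p,y)$ is the maximum of $\langle\psi,p-y\rangle$ over vectors with $|\psi_k-\psi_l|\le C_{kl}$ for all $k,l$.

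Fix such a $\psi$ and put $p=\sigma(w)$. The gradient $q$ of $w\mapsto\langle\psi,\sigma(w)\rangle$ has coordinates $q_k=p_k(\psi_k-\langle\psi,p\rangle)$. The entries of $\psi$ lie in an interval of length $D$, so

$$\|q\|_1\le\sqrt{\operatorname{Var}_p\psi}\le D/2.$$

The coordinates of $q$ sum to zero, so $\|q\|_\infty\le D/4$ and $\|q\|^2\le D^2/8$. Taking the maximum over $\psi$ preserves the Lipschitz constant.

By Section 4.3, every run ends at $\Theta_0+H$ for some $H$ with $\|H\|\le r:=\eta TDg_\lambda$. Apply vector contraction with $u(x)=E_xH$ and $h_j(w)=W_1(\sigma(E_{x_j}\Theta_0+w),y_j)$, followed by the Cauchy–Schwarz and Jensen inequalities:

$$\mathbb E_\tau\sup_{\|H\|\le r}\sum_j\tau_j\,\ell(\Theta_0+H,z_j)\le\frac D2\,r\,\Big(\mathbb E_\tau\sum_{k=1}^F\Big\|\sum_j\tau_{jk}E_{x_j}\Big\|^2\Big)^{1/2}\le\frac D2\,r\,g_\lambda\sqrt{mF}.$$

The Rademacher bound gives the first claim.

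For the second, column $k$ of the softmax Jacobian has $\ell_1$ norm $2p_k(1-p_k)$, so $L_\sigma\ge1/2$. Hence $2\kappa\ge\eta TFD^2g_\lambda^2$. If $\delta\le1/e$, then $F\log(1/\delta)\ge2$, which is equivalent to $F\varepsilon\ge\sqrt{F/m}$. Therefore $2\kappa\varepsilon\ge\eta TD^2g_\lambda^2\sqrt{F/m}$. ∎
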